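\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The consensus rate guaranteed by lower persistence bounds: sharp order for every undirected graph and every gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers $n\ge3$ single integrators that run the linear consensus law with gain $k$ over undirected links with time-varying nonnegative weights. Each link $uv$ is assumed to accumulate weight at least $\mu_{uv}$ in every window of length $T$. No upper bound is imposed, and links with $\mu_{uv}=0$ may be active at any time. We determine the best exponential rate that these assumptions guarantee, up to absolute constant factors, for every $\mu$ and every $k$. The rate is given by a static variational quantity, which relaxes the algebraic connectivity by letting agents move through the sorted list of states at a price. When the edges of a connected graph share a bound $\mu_0$ and $k\mu_0\ge1$, the rate is governed by maximum matchings across cuts. Per window it is then of order $n^{-1}$ for the complete graph, $n^{-1-1/d}$ for a grid of fixed dimension $d$, and between $n^{-2}$ and $n^{-2}\log n$ for a spanning tree, with both extremes attained.
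\end{abstract}

\section{Introduction}\label{intro}

The links of a multi-agent network fade, fail and recover, so a designer rarely knows their weights at a given instant. It is more realistic to know that certain links are active for some part of every time window. This article asks how fast the agents must agree when nothing more is known.

Consider the closed loop
\begin{equation}\label{sys}
\dot x_u=-k\sum_{v\ne u}w_{uv}(t)\,(x_u-x_v),\qquad u=1,\dots,n,
\end{equation}
with gain $k>0$ and locally integrable weights $w_{uv}=w_{vu}\ge0$. Roy Chowdhury and Sukumar~\cite{RS} prove exponential consensus when the edges of a spanning tree are persistently exciting. Their rate is
\begin{equation}\label{old}
-\frac1{2T}\ln\left[1-\frac{2k\lambda_{\min}\mu_1}{(1+k\sqrt{n-1}\,\lambda_{\max}\mu_2)^2}\right],
\end{equation}
where $\mu_1,\mu_2$ are lower and upper excitation bounds over windows of length $T$, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of the edge Laplacian of the tree. This estimate tends to zero as $k$ or $\mu_2$ grows, although the simulations in~\cite{RS} show a rate that saturates.

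The qualitative theory of \eqref{sys} is well developed. Moreau~\cite{Mor} proves uniform exponential consensus under integral connectivity. Hendrickx and Tsitsiklis~\cite{HT} treat unbounded cut-balanced weights through partial sums of the sorted states. Anderson, Shi and Trumpf~\cite{AST} give a necessary and sufficient condition for exponential consensus on undirected graphs.

On the quantitative side, Martin and Girard~\cite{MG} need no upper bound on the weights, but their rate is exponentially small in $n$. Chitour, Mason and Prandi~\cite{CMP} find the order of the worst rate, in fixed dimension, for general positive semidefinite flows. In that larger class the rate does vanish at high gain. The closest work to ours is that of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT}, in discrete time. They bound the loss of variance from below by the sum of the squared gaps between sorted states, and obtain a convergence time quadratic in $n$ when the positive weights have a fixed lower bound. A recent version for sequences of exact averagings is~\cite[Lemma 2.2]{TY}. The quadratic order is sharp for the worst connected graph, but these bounds do not distinguish one persistent graph from another.

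We determine the guaranteed rate separately for each weighted persistent graph on $n\ge3$ agents and for each gain, up to absolute constants. The worst case is taken over all weights that obey the lower bounds, including weights on the remaining links. To our knowledge no such characterization was known, even for trees or for the complete graph. The answer can be far from both the quadratic bound and the algebraic connectivity. For example, if every pair of agents communicates in every window, the worst-case time constant is at least of order $n$ windows at every gain, and is of exactly that order at high gain.

The slowing mechanism is that of a counter-current heat exchanger. Its pairwise form is studied by Mishchenko and Pshenichka~\cite{MP} and by Fritz and Rivera~\cite{FR}. An agent can travel far with little dissipation by averaging in turn with agents whose states are close to its own. The endpoints of a persistent link can therefore be brought together before the link is used. Our main task is to prove that, up to constants, no schedule of weights slows consensus more than this mechanism does.

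Section~\ref{pre} fixes the terminology and proves two auxiliary lemmas. Section~\ref{main} contains the theorem, its proof and two corollaries. Section~\ref{ex} evaluates the rate for several graphs, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{pre}

\subsection{Graph Theory Terminology}

The agents are $1,\dots,n$, and sums over $uv$ run over unordered pairs. Given numbers $\mu_{uv}=\mu_{vu}\ge0$, the \emph{persistent graph} $H$ consists of the pairs with $\mu_{uv}>0$. We write $\lambda_2(\mu)$ for the second smallest eigenvalue of the Laplacian with weights $\mu$. A \emph{matching} is a set of edges without common endpoints.

The Euclidean norm of $x\in\R^n$ is $|x|$, and its distance from the constant vectors is $|x|_\perp$. The induced seminorm of a doubly stochastic matrix is $\|\cdot\|_\perp$. The length of an interval $J$ is $|J|$. We write $A\asymp B$ if $cB\le A\le CB$ for absolute constants $c,C>0$.

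Let $z_1\le\dots\le z_n$ be the sorted entries of $x$, and let $g_r=z_{r+1}-z_r$ be its \emph{gaps}. For $i\le j$ put
\[
\ell_x([z_i,z_j])=\sum_{r=i}^{j-1}g_r^2 .
\]
We also call this the $\ell_x$-distance between $z_i$ and $z_j$.

\begin{defn}\label{chi}
An \emph{itinerary} for $x$ is a family $K=(K_v)$ of closed intervals, possibly points, such that $x_v\in K_v$ and the endpoints of each $K_v$ are entries of $x$. Define
\begin{equation}\label{cost}
\E(x,K)=\sum_v\ell_x(K_v)+k\sum_{uv}\mu_{uv}\dist(K_u,K_v)^2,
\qquad
\chi=\chi(k\mu)=\inf_{x,K}\frac{\E(x,K)}{|x|_\perp^2},
\end{equation}
where $x$ ranges over the nonconstant vectors and $K$ over the itineraries for $x$.
\end{defn}

The first sum charges each agent for the gaps it crosses. The second charges each link for the distance that remains between its endpoints. Taking $K_v=\{x_v\}$, or taking $x_v=v$ and $K_v=[1,n]$, gives respectively
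\begin{equation}\label{easy}
\chi\le k\lambda_2(\mu),\qquad \chi\le\frac{12}{n+1}.
\end{equation}

\subsection{Fundamental notions of system theory}

The transition matrix $\Phi(t,t_0)$ of \eqref{sys} is doubly stochastic for $t\ge t_0$. The average of the states is therefore conserved. By Birkhoff's theorem, every symmetric convex function of $x(t)$ is nonincreasing in $t$. Moreover,
\begin{equation}\label{energy}
\frac{d}{dt}\,\frac12|x|_\perp^2=-k\sum_{uv}w_{uv}(x_u-x_v)^2 .
\end{equation}

\begin{defn}\label{pe}
The weights are \emph{$(\mu,T)$-persistent} if
\begin{equation}\label{PE}
\int_t^{t+T}w_{uv}(\tau)\,d\tau\ge\mu_{uv}\qquad\text{for all pairs }uv
\end{equation}
and all $t\ge0$. The \emph{guaranteed rate} $\rho^*$ is the infimum, over all such weights, of
\[
\liminf_{t\to\infty}\Bigl(-\frac1t\ln\|\Phi(t,0)\|_\perp\Bigr).
\]
We denote by $\gamma$ the supremum of $\|\Phi(T,0)\|_\perp$ over the weights on $[0,T]$ that satisfy \eqref{PE} for $t=0$.
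\end{defn}

The lower bound used in the proof of \eqref{old} is the case in which $\mu_{uv}=\mu_1$ on a spanning tree and $\mu_{uv}=0$ elsewhere.

In the definition of $\gamma$ we may restrict to piecewise constant weights. Indeed, averaging the weights over finer and finer partitions of $[0,T]$ preserves their integrals and converges in $L^1$, so the transition matrices converge.

The next lemma reduces the problem to a single window. A similar periodic extension is used in~\cite{CMP}.

\begin{lem}\label{window}
All $(\mu,T)$-persistent weights satisfy $\|\Phi(t,t_0)\|_\perp\le\gamma^{\lfloor(t-t_0)/T\rfloor}$. Furthermore, $T\rho^*=-\ln\gamma$.
\end{lem}

\begin{proof}
Submultiplicativity gives the first claim, and hence $T\rho^*\ge-\ln\gamma$.

Conversely, take weights on $[0,T]$ that satisfy \eqref{PE} for $t=0$, with transition matrix $\Phi$. Rescale time to compress them into a burst of duration $\eta<T/3$ with the same integrals and the same transition matrix. Start a burst at each multiple of $T-\eta$, and reverse every second burst in time. Each window of length $T$ contains a whole burst and meets at most two. The resulting weights are thus persistent. Since the Laplacians are symmetric, a reversed burst has transition matrix $\Phi^\top$. One period gives $\Phi^\top\Phi$, so the rate is $-\ln\|\Phi\|_\perp/(T-\eta)$. Let $\eta\to0$ and optimize over $\Phi$.
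\end{proof}

For $q_i=1$ the following inequality is Gao's quantum union bound~\cite{Gao}. We include a proof of the form that we need.

\begin{lem}\label{union}
Let $Q_1,\dots,Q_N$ be orthogonal projections, let $q_i\in[0,1]$, and put $y_i=(I-q_iQ_i)y_{i-1}$. Then
\[
|y_0|^2-|y_N|^2\le4\sum_iq_i|Q_iy_0|^2 .
\]
\end{lem}

\begin{proof}
Call the left side $A$ and the sum $B$. Then $A=\sum_iq_i(2-q_i)|Q_iy_{i-1}|^2\ge\sum_iq_i|Q_iy_{i-1}|^2$. Hence
\[
A\le2\langle y_0,y_0-y_N\rangle=2\sum_iq_i\langle Q_iy_0,Q_iy_{i-1}\rangle\le2\sqrt{AB}. \qedhere
\]
\end{proof}

\section{Main Result}\label{main}

\begin{thm}\label{thm}
There are absolute constants $c,C>0$ such that the following holds for all $n\ge3$, all $k,T>0$ and all $\mu_{uv}=\mu_{vu}\ge0$. For any $(\mu,T)$-persistent weights, every solution of \eqref{sys} satisfies
\begin{equation}\label{decay}
|x(t)|_\perp\le\exp\left(-c\,\chi(k\mu)\left\lfloor\frac{t-t_0}{T}\right\rfloor\right)|x(t_0)|_\perp,\qquad t\ge t_0\ge0 .
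\end{equation}
This rate is of optimal order in the class of Definition~\ref{pe}, where the weights have no upper bound and links outside $H$ may be active:
\begin{equation}\label{sharp}
\boxed{\;c\,\frac{\chi(k\mu)}{T}\le\rho^*\le C\,\frac{\chi(k\mu)}{T}\;}
\end{equation}
\end{thm}

\begin{proof}
We first show that a trajectory must dissipate energy on any interval of states that many agents cross. We then turn this information into an itinerary with a regular structure, which proves \eqref{decay}. Finally we realize such itineraries by schedules of weights. Both directions use the following notion. Fix $\varepsilon=1/5184$.

\begin{defn}\label{adm}
Let $x\in\R^n$, let $I_v\ni x_v$ be compact intervals, and let $\Delta\ge0$ be integrable on $\R$. The triple $(x,(I_v),\Delta)$ is \emph{admissible} if it has the following property. Whenever a nondegenerate compact interval $J$ has $m$ entries of $x$ in its interior, counted with multiplicity, and $J\subseteq I_v$ for more than $m/4$ agents $v$, we have
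\[
\int_J\Delta\ge\varepsilon|J|^2 .
\]
\end{defn}

\medskip\noindent\emph{Step 1: the dissipation caused by crossings.}
Fix piecewise constant weights on $[0,T]$ and a solution $x(\cdot)$. Let $I_v=x_v([0,T])$ and
\[
\Delta(\theta)=\sum_v(\theta-x_v(0))_+-\sum_v(\theta-x_v(T))_+ .
\]
By convexity $\Delta\ge0$. Since the average is conserved, $\Delta$ has compact support and
\begin{equation}\label{total}
\int_\R\Delta=\tfrac12\bigl(|x(0)|_\perp^2-|x(T)|_\perp^2\bigr).
\end{equation}
For the same reason, replacing $x$ by $-x$ replaces $\Delta(\theta)$ by $\Delta(-\theta)$.

The next lemma is the central estimate. Its proof compares partial sums of sorted states, as in~\cite{HT,MG}, with a height function of the kind used for adjacent transpositions in~\cite{Wil}.

\begin{lem}\label{local}
Let $h=\beta-\alpha>0$ and let $s\ge1$ be an integer. Suppose that at most $s-1$ agents start in $(\alpha,\beta)$. Suppose also that $s^2$ agents start at or below $\alpha$ and reach $\beta$ during $[0,T]$, not necessarily at the same time. Then $\int_\alpha^\beta\Delta\ge sh^2/36$.
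\end{lem}

\begin{proof}
Fix $\theta$ in the middle third of $[\alpha,\beta]$. It suffices to prove $\Delta(\theta)\ge sh/12$.

Give agent $v$ the clipped value $\min(x_v(t),\beta)$, and add $2s$ dummy agents of constant value $\beta$. Let $y_1(t)\le\dots\le y_{n+2s}(t)$ be these values in order. For $0\le j\le n+2s$ put
\[
W_j(t)=\sum_v(\theta-x_v(0))_+-\sum_{i\le j}(\theta-y_i(t)).
\]
The sum of the $j$ smallest clipped values is a symmetric concave function of $x$, so $W_j$ is nondecreasing in $t$. Also $\min_jW_j(0)=0$ and $\min_jW_j(T)=\Delta(\theta)$. Since $W_j-W_{j-1}=y_j-\theta$,
\begin{equation}\label{tie}
y_j(t)=y_{j+1}(t)\quad\Longrightarrow\quad W_j(t)=\tfrac12\bigl(W_{j-1}(t)+W_{j+1}(t)\bigr).
\end{equation}

Let $r\ge s^2$ be the number of agents that start at or below $\alpha$, and let $e_j$ be the distance from $j$ to $[r,r+s-1]$. We have $y_j(0)\le\theta-h/3$ for $j\le r$ and $y_j(0)=\beta\ge\theta+h/3$ for $j\ge r+s$. Therefore
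\begin{equation}\label{init}
W_j(t)\ge W_j(0)\ge he_j/3 .
\end{equation}
This gives the required bound on $W_j(T)$ when $e_j\ge s$. From now on we consider the indices with $e_j\le s$. They satisfy $0\le r-s\le j\le r+2s-1<n+2s$.

On each interval where the weights are constant, the functions $x_u-x_v$ and $x_v-\beta$ are analytic. We can therefore maintain a ranking of the agents by clipped value that changes only finitely often, and only by swaps of adjacent agents with equal clipped values. Initially call the $s^2$ agents of the hypothesis \emph{active}. When an active agent first reaches $\beta$, it is tied with all agents ranked above it. Move it to the top rank by adjacent swaps and then call it \emph{retired}. It is no longer active, and it is ranked like any other agent afterwards.

Let $N_j$ be the number of retired agents plus the number of active agents of rank greater than $j$. Retirement at the top rank does not change $N_j$. Define
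\[
U_j=\frac{h}{12s}\bigl(2N_j+p_j\bigr),\qquad p_j=(j-r)(j-r-s+1).
\]
Here $-s^2/4\le p_j\le0$ if $e_j=0$, and $p_j=e_j(e_j+s-1)$ otherwise. We claim that $U_j\le W_j$ at all times.

Initially $N_j\le(r-j)_+\le e_j$. Thus $2N_j+p_j\le3se_j$, and the claim follows from \eqref{init}. At the two indices with $e_j=s$ we always have $2N_j+p_j\le4s^2$, so \eqref{init} proves the claim there at all times.

Now let $e_j<s$. As $W_j$ is nondecreasing, only an increase of $N_j$ can violate the claim. This happens when an active agent moves from rank $j$ to rank $j+1$ past an agent that is not active. Immediately afterwards $N_{j-1}=N_j$ and $N_{j+1}=N_j-1$, while $U_{j\pm1}$ are unchanged. Since $p_{j-1}+p_{j+1}=2p_j+2$, equation \eqref{tie} gives
\[
U_j=\tfrac12(U_{j-1}+U_{j+1})\le\tfrac12(W_{j-1}+W_{j+1})=W_j .
\]
The claim follows by induction over the swaps.

At the end all $s^2$ agents have retired. Hence $W_j(T)\ge\frac{h}{12s}(2s^2-s^2/4)\ge sh/12$.
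\end{proof}

\begin{lem}\label{dyn}
The triple $(x(0),(I_v),\Delta)$ is admissible.
\end{lem}

\begin{proof}
Let $J$ have $m$ initial states in its interior and lie in $N>m/4$ of the intervals $I_v$. After replacing $x$ by $-x$ if necessary, $M\ge N/2$ of these $N$ agents start at or below the midpoint of $J$. They all reach the top of $J$, and $m<8M$.

Put $s=\lfloor\sqrt M\rfloor$, so that $s^2\ge M/4$. Cut the upper half of $J$ at every $s$-th initial state in its interior, taken in increasing order. This produces at most $m/s+1\le9M/s$ nondegenerate pieces, and Lemma~\ref{local} applies to each. By the Cauchy--Schwarz inequality,
\[
\int_J\Delta\ge\frac s{36}\cdot\frac{s}{9M}\cdot\frac{|J|^2}{4}\ge\frac{|J|^2}{5184}. \qedhere
\]
\end{proof}

\medskip\noindent\emph{Step 2: from an admissible triple to a regular itinerary.}

\begin{lem}\label{cells}
There are absolute constants $C_1,C_2$ with the following property. Let $(x,(I_v),\Delta)$ be admissible, and let
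\[
D>\max\Bigl\{\int_\R\Delta,\ k\sum_{uv}\mu_{uv}\dist(I_u,I_v)^2\Bigr\}.
\]
Then there are $\xi\in\R^n$ and an itinerary $R$ for $\xi$ such that
\begin{equation}\label{reg}
|\xi-x|^2\le C_1nD,\qquad \E(\xi,R)\le C_2D .
\end{equation}
Moreover, there is a finite sequence of abutting compact intervals, called cells, such that:
\begin{enumerate}
\item[(i)] each cell is at most twice as long as the cell immediately below it, if there is one;
\item[(ii)] each agent $v$ is a resident of one cell, which contains $\xi_v$, and $R_v$ is either an endpoint of a cell or a union of cells;
\item[(iii)] a cell with $m$ residents lies in $R_v$ for at most $m/2$ nonresidents $v$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Cells.} Put $\varepsilon'=\varepsilon/37$ and fix a small $\delta>0$. Let $[\theta_0-L,\theta_0]$ be the convex hull of the intervals $I_v$, and set $h_0=0$. Recursively, let $h_j$ be the least $h\ge\max(h_{j-1}/2,\delta)$ for which
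\[
\int_{\theta_{j-1}-h}^{\theta_{j-1}}\Delta\le\varepsilon'h^2 .
\]
Put $\theta_j=\theta_{j-1}-h_j$ and $J_j=[\theta_j,\theta_{j-1}]$. Stop when the hull is covered, which takes at most $L/\delta+1$ steps. Property (i) holds by construction.

By continuity, either $h_j\in\{h_{j-1}/2,\delta\}$ or $\int_{J_j}\Delta=\varepsilon'h_j^2$. In all cases
\[
h_j^2\le\frac{h_{j-1}^2}{4}+\delta^2+\frac1{\varepsilon'}\int_{J_j}\Delta .
\]
Summing over $j$ and taking $\delta$ small enough gives
\begin{equation}\label{squares}
\sum_jh_j^2\le C_1D,\qquad C_1=\frac4{3\varepsilon'} .
\end{equation}

Make each agent $v$ a resident of one cell containing $x_v$, and let $m(J)$ count the residents of the cell $J$. If $J'\subseteq J$ is a closed interval with $|J'|\ge|J|/6$, then $\int_{J'}\Delta\le\varepsilon'|J|^2<\varepsilon|J'|^2$. Admissibility yields
\begin{equation}\label{few}
\#\{v:J'\subseteq I_v\}\le m(J)/4 .
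\end{equation}

\emph{Cores.} Call $J$ \emph{rich} if $m(J)\ge2$, and let its \emph{core} be its closed middle third. A \emph{visitor} of $J$ is a nonresident $v$ such that $I_v$ meets the core. Such an $I_v$ contains one of the outer thirds of $J$. By \eqref{few}, $J$ has at most $m(J)/2$ visitors.

Call $J$ \emph{poor} if $m(J)\le1$. One half of a poor cell has no entry of $x$ in its interior. Let the core be the closed middle third of that half. An interval $I_v$ meeting this core would contain an outer third of the half, contrary to \eqref{few}. So no $I_v$ meets the core of a poor cell. In both cases the core has length at least $|J|/6$.

\emph{Definition of $\xi$ and $R$.} Place the residents of a rich cell at equally spaced points of the cell, including both endpoints. Place the resident $v$ of a poor cell, if there is one, at the endpoint on the same side of the core as $x_v$. This defines $\xi$. No agent leaves its cell, so \eqref{squares} gives $|\xi-x|^2\le C_1nD$.

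Say that $v$ \emph{uses} the rich cells of which it is a resident or a visitor. The core of every other cell misses $I_v$. Call such a cell \emph{lower} or \emph{upper} for $v$, according to the side of $I_v$ on which its core lies. Every cell below a lower cell is lower, and every cell above an upper cell is upper. The cells used by $v$ are therefore consecutive.

Suppose that $v$ resides in a poor cell that is lower for $v$. Then $\xi_v$ is the top of that cell. The next cell above, if any, has its core above $x_v$ and so is not lower. Hence the used cells, if any, begin at $\xi_v$. The case of an upper cell is symmetric.

It follows that the union $R_v$ of $\{\xi_v\}$ and the cells used by $v$ is an interval. All cells below it are lower for $v$, and all cells above it are upper. Its endpoints are entries of $\xi$, so $R$ is an itinerary, and (ii) and (iii) hold.

\emph{Cost.} A rich cell has $\ell_\xi(J)=|J|^2/(m(J)-1)$ and is used by at most $3m(J)/2$ agents. By \eqref{squares}, $\sum_v\ell_\xi(R_v)\le3C_1D$. If $R_u$ lies below $R_v$, each cell between them is upper for $u$ and lower for $v$, so its core lies between $I_u$ and $I_v$. Thus $\dist(R_u,R_v)\le6\dist(I_u,I_v)$. This proves \eqref{reg} with $C_2=3C_1+36$.
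\end{proof}

\medskip\noindent\emph{Step 3: the decay estimate.}
Take piecewise constant weights on $[0,T]$ that satisfy \eqref{PE} for $t=0$, and a solution with $|x(0)|_\perp=1$. By \eqref{total} and \eqref{energy},
\[
D_0:=\tfrac12\bigl(1-|x(T)|_\perp^2\bigr)=\int_\R\Delta\ge k\sum_{uv}\mu_{uv}\dist(I_u,I_v)^2 .
\]
Apply Lemmas~\ref{dyn} and~\ref{cells} with any $D>D_0$. If $C_1nD\le1/4$, then $|\xi|_\perp\ge1/2$ and so $\chi\le4C_2D$. Otherwise \eqref{easy} gives $\chi\le12/n\le48C_1D$. Letting $D\downarrow D_0$ shows that $D_0\ge c\chi$ for an absolute constant $c>0$. Therefore
\begin{equation}\label{one}
\gamma\le\sqrt{1-2c\chi}\le e^{-c\chi}.
\end{equation}
Lemma~\ref{window} now yields \eqref{decay} and the lower bound in \eqref{sharp}.

\medskip\noindent\emph{Step 4: slow schedules.}
Fix $\xi\in\R^n$ with sorted entries $z_1\le\dots\le z_n$. Put the agents in \emph{seats} $1,\dots,n$ in the order of $\xi$, and give seat $i$ the permanent label $z_i$. The $\ell_\xi$-distance between seats means that between their labels. Starting from the state $\xi$, we perform operations of two kinds, one at a time.
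\begin{itemize}
\item An \emph{activation} turns on the link between the occupants $u,v$ of two seats $i,j$, with total weight $\mu_{uv}$. Its price is $k\mu_{uv}(z_i-z_j)^2$.
\item A \emph{swap} replaces the states of the occupants of seats $i,i+1$ by their average, after which the two agents trade seats. Its price is $(z_{i+1}-z_i)^2$.
\end{itemize}
In either case we say that the pair of agents is \emph{served}.

Let $y$ list the states by seat, so that initially $y=z$. Trading seats after averaging does not change $y$. Each operation on seats $i,j$ therefore acts on $y$ as $I-qQ$, where $Q$ is the orthogonal projection onto the difference of the $i$-th and $j$-th unit vectors. Here $q=1$ for a swap and $q=1-e^{-2k\mu_{uv}}$ for an activation. In both cases $q|Qz|^2$ is at most the price.

Exact averaging is the limit of turning on one link with a large total weight. A finite list of operations that serves every edge of $H$ is thus a limit of weights allowed in the definition of $\gamma$. For such a list, Lemma~\ref{union} gives
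\begin{equation}\label{price}
(1-\gamma^2)\,|\xi|_\perp^2\le4\cdot(\text{total price}).
\end{equation}

An \emph{exchange} of seats $i<j$ is the sequence of swaps at
\[
(i,i+1),\ \dots,\ (j-2,j-1),\ (j-1,j),\ (j-2,j-1),\ \dots,\ (i,i+1).
\]
It transposes the two occupants and returns everyone else to the same seat. Each of the two is swapped with the other and with every agent seated between them. The price is at most twice the $\ell_\xi$-distance between the seats. An exchange of a seat with itself does nothing.

\begin{lem}\label{sched}
Let $R$ be an itinerary for $\xi$, and put $S=\sum_v\ell_\xi(R_v)$.
\begin{enumerate}
\item[(a)] The pairs with $R_u\cap R_v\ne\emptyset$ can all be served by swaps of total price at most $16S$, after which every agent is in its original seat.
\item[(b)] If $(\xi,R)$ has properties (i)--(iii) of Lemma~\ref{cells}, all pairs can be served at total price at most $48\,\E(\xi,R)$.
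\end{enumerate}
\end{lem}

\begin{proof}
(a) Take each agent $u$ in turn. On each side of its seat, exchange it with the farthest seat within $\ell_\xi$-distance $2\ell_\xi(R_u)$, and then exchange back. This costs at most $16\ell_\xi(R_u)$. If $R_u$ meets $R_v$ and $\ell_\xi(R_u)\ge\ell_\xi(R_v)$, the seats of $u$ and $v$ are within $\ell_\xi$-distance $2\ell_\xi(R_u)$. The pair is then served during the turn of $u$.

(b) First perform the operations of (a). Colour the agents red and blue so that a cell with $m$ residents has at least $\lfloor m/2\rfloor$ of each colour. If $R_v$ is not a point, let $J(v)$ be its lowest cell. We serve all pairs in which $v$ is red and $R_u$ lies strictly below $R_v$.

Exchange each red $v$ for which $J(v)$ is defined, and which does not reside in $J(v)$, with a blue resident of $J(v)$. By (iii) these blue partners can be chosen distinct. Both seats have labels in $R_v$, so these exchanges cost at most $2S$ in total. They displace the agents from their original seats by a total $\ell_\xi$-distance of at most $2S$. Each red $v$ now has a seat with label in $J(v)$, or with label $\xi_v$ if $R_v$ is a point.

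Next take each agent $u$, of either colour, in turn. Exchange it into a seat with label $\max R_u$. Activate its link to each red $v$ with $\min R_v>\max R_u$, and then exchange back. No such $v$ is displaced by the exchange, since its label exceeds $\max R_u$. These exchanges cost at most $4(2S+S)=12S$ in total.

By (ii), at least one whole cell lies between $R_u$ and $R_v$. If $J(v)$ is defined, the cell immediately below it is one of these, and (i) gives $|J(v)|\le2\dist(R_u,R_v)$. The labels of $u$ and $v$ at the activation therefore differ by at most $3\dist(R_u,R_v)$. The activation costs at most $9k\mu_{uv}\dist(R_u,R_v)^2$.

Finally undo the exchanges with the blue partners, at a price of at most $2S$. Repeat the procedure with the colours interchanged. Every pair has now been served, at a total price of at most
\[
16S+2(2S+12S+2S)+9k\sum_{uv}\mu_{uv}\dist(R_u,R_v)^2\le48\,\E(\xi,R). \qedhere
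\]
\end{proof}

\medskip\noindent\emph{Step 5: optimality.}
Apply Lemma~\ref{sched}(a) with $\xi_v=v$ and $R_v=[1,n]$. It serves all pairs, so \eqref{price} gives
\begin{equation}\label{cap}
1-\gamma^2\le\frac{768}{n+1}.
\end{equation}
This list consists of swaps and does not depend on $k\mu$. A swap sets one gap of $y$ to zero and adds half of it to each neighbouring gap. For $n\ge3$ a neighbouring gap exists, so $y$ stays sorted and nonconstant. Thus $\gamma$ has a positive lower bound that depends only on $n$. Together with \eqref{cap}, this shows that $\gamma\ge\gamma_0$ for an absolute constant $\gamma_0>0$.

Now let $K$ be any itinerary for a vector $x$ with $|x|_\perp=1$. Let $z_r$ and $g_r$ denote the sorted entries and the gaps of $x$. Define
\[
\Delta(\theta)=g_r\cdot\#\{v:[z_r,z_{r+1}]\subseteq K_v\}\qquad\text{for }z_r<\theta<z_{r+1},
\]
and $\Delta=0$ elsewhere. Then $\int\Delta=\sum_v\ell_x(K_v)$.

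The triple $(x,K,\Delta)$ is admissible. Indeed, let $J$ have $m$ entries of $x$ in its interior and lie in $N>m/4$ of the intervals $K_v$, so that $4N\ge m+1$. The entries cut $J$ into at most $m+1$ pieces, and $\Delta\ge Nh$ inside a piece of length $h$. Hence $\int_J\Delta\ge N|J|^2/(m+1)\ge|J|^2/4$.

Apply Lemma~\ref{cells} with any $D>\E(x,K)$. If $C_1nD\le1/4$, then $|\xi|_\perp\ge1/2$, and Lemma~\ref{sched}(b) and \eqref{price} give $1-\gamma^2\le768\,C_2D$. Otherwise \eqref{cap} gives $1-\gamma^2\le3072\,C_1D$. Taking the infimum over $D$, $x$ and $K$ shows that $1-\gamma^2$ is at most an absolute multiple of $\chi$. By Lemma~\ref{window},
\[
T\rho^*=-\ln\gamma\le\frac{1-\gamma^2}{\gamma_0}\le C\chi .
\]
This completes the proof of Theorem~\ref{thm}.
\end{proof}

\begin{note}
Inequality \eqref{one} concerns a single window. For arbitrary nonnegative symmetric weights and any $t_0<t_1$, it gives
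\[
\|\Phi(t_1,t_0)\|_\perp\le\exp\Bigl(-c\,\chi\Bigl(k\int_{t_0}^{t_1}w(\tau)\,d\tau\Bigr)\Bigr).
\]
These bounds can be multiplied over windows with different lengths and different graphs.
\end{note}

Unlike \eqref{old}, the quantity $\chi(k\mu)$ is nondecreasing in $k$. By \eqref{easy} it is also bounded, so the guaranteed rate saturates. The first corollary identifies the saturation level. For $x\in\R^n$, let $\nu_r$ be the size of a largest matching of $H$ between the $r$ lowest agents and the others. Ties are broken arbitrarily, which affects only terms with $g_r=0$ in the definition
\[
\sigma(H)=\min_{x\ \mathrm{nonconstant}}\frac{\sum_r\nu_rg_r^2}{|x|_\perp^2}.
\]
Matchings across cuts are also used by Olesker-Taylor and Zanetti~\cite{OZ}, for the different problem of the fastest mixing time-invariant chain.

\begin{cor}\label{high}
Let $H$ be connected with $n\ge3$, and let $\mu_{uv}=\mu_0$ on its edges. Then
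\[
\min(1,k\mu_0)\,\sigma(H)\le\chi\le4\sigma(H).
\]
In particular, $T\rho^*\asymp\sigma(H)$ for every $k\ge1/\mu_0$.
\end{cor}

\begin{proof}
Fix $x$ and $K$. If an edge $uv$ spans a gap with $g_r>0$, then either $K_u$ or $K_v$ contains the gap, or the gap lies between them. So $\nu_r$ is at most the number of intervals that contain the gap plus the number of edges whose intervals it separates. Multiply by $g_r^2$ and sum over $r$. The squares of the gaps between $K_u$ and $K_v$ sum to at most $\dist(K_u,K_v)^2$, and the lower bound follows.

For the upper bound, fix $x$ and let the length of an edge $uv$ be the $\ell_x$-distance between $x_u$ and $x_v$. Build a matching $M$ greedily, in order of decreasing length. Let $d_v$ be the length of the edge of $M$ at $v$, or zero if there is none. Let $K_v$ be spanned by the entries within $\ell_x$-distance $d_v$ of $x_v$. Every edge $uv$ of $H$ shares an endpoint with an edge of $M$ that is at least as long, so $K_u\cap K_v\ne\emptyset$. At most $\nu_r$ edges of $M$ span the $r$-th gap. Hence $\E(x,K)\le2\sum_vd_v\le4\sum_r\nu_rg_r^2$.
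\end{proof}

\begin{note}\label{upper}
In the setting of Corollary~\ref{high}, an upper bound of $2\mu_0$ on the weight of each link per window does not raise the order of the saturation level. Take a minimizer $x$ for $\sigma(H)$ and the itinerary just constructed. Lemma~\ref{sched}(a) serves $H$ by swaps alone, and their product $\Pi$ satisfies $1-\|\Pi\|_\perp^2\le256\,\sigma(H)$. Since $\sigma(H)\le12/(n+1)$, the argument of Step~5 bounds $\|\Pi\|_\perp$ below by an absolute constant. Give each link that is used a total weight $\mu_0$, divided equally among its swaps, and extend periodically as in Lemma~\ref{window}. The resulting weights are bounded, persistent and independent of $k$, and no link accumulates more than $2\mu_0$ in a window. As $k\to\infty$, the transition matrix of a forward burst tends to $\Pi$. The rate therefore tends to a limit of at most an absolute multiple of $\sigma(H)/T$.
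\end{note}

The second corollary gives an explicit guarantee at every gain. It adapts the canonical path method~\cite{DS,Sin}, and a vertex congestion appears next to the usual edge congestion.

\begin{cor}\label{paths}
Let $H$ be connected with $n\ge3$. For each unordered pair of agents choose a path $P$ in $H$ that joins them, and let $|P|$ be its number of edges. Put
\[
B_V=\max_v\#\{P:v\in P\},\qquad B_E=\max_{uv\in H}\frac1{n\mu_{uv}}\sum_{P\ni uv}|P| .
\]
Then $\chi\ge\frac12\min\{k/B_E,\,1/B_V\}$. In particular, $(\mu,T)$-persistent weights give exponential consensus.
\end{cor}

\begin{proof}
Fix $x$ and $K$, and let $P$ join $i$ to $j$. The segment from $x_i$ to $x_j$ is covered by the intervals $K_v$ with $v\in P$ and by the spaces between consecutive ones. The union of these $K_v$ consists of fewer than $n$ gaps, apart from isolated points. By the Cauchy--Schwarz inequality,
\[
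(x_i-x_j)^2\le2n\sum_{v\in P}\ell_x(K_v)+2|P|\sum_{uv\in P}\dist(K_u,K_v)^2 .
\]
Sum over the pairs and use $\sum_{ij}(x_i-x_j)^2=n|x|_\perp^2$.
\end{proof}

\section{Examples}\label{ex}

Throughout this section $n\ge3$, every edge of $H$ has the bound $\mu_0$, and $a=k\mu_0$. Two elementary estimates will be used. First, if some ordering has $\nu_r\le\nu$ for all $r$, equally spaced states in that order give
\begin{equation}\label{width}
\sigma(H)\le12\nu/n^2 .
\end{equation}
Second, the Cauchy--Schwarz inequality gives
\begin{equation}\label{res}
|x|_\perp^2\le n\Bigl(\sum_rg_r\Bigr)^2\le n\Bigl(\sum_r\frac1{\nu_r}\Bigr)\sum_r\nu_rg_r^2 .
\end{equation}

The following orders hold for all $a>0$. For grids the constants depend on the dimension $d$.
\[
\begin{array}{l|l}
\text{persistent graph }H&\text{order of }T\rho^*\\\hline
\text{complete graph}&\min\{an,\ n^{-1}\}\\
\text{star}&\min\{a,\ n^{-2}\}\\
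\text{grid }\{1,\dots,q\}^d\text{ (a path if }d=1)&\min\{an^{-2/d},\ n^{-1-1/d}\}\\
\text{square grid and a hub joined to all its vertices}&\min\{a,\ n^{-2}+a/n,\ n^{-3/2}\}
\end{array}
\]

\emph{Complete graph.} Direct edges give $B_V=n-1$ and $B_E/k=1/(an)$ in Corollary~\ref{paths}. The upper bound is \eqref{easy}.

\emph{Star.} Here $B_V\le n^2$ and $B_E/k\le2/a$. For the upper bound use $k\lambda_2(\mu)=a$, and use \eqref{width} with $\nu=1$ in Corollary~\ref{high}.

\emph{Grid.} Join two vertices by correcting one coordinate at a time. Each vertex lies on at most $dq^{d+1}$ paths, each of length at most $dq$. Thus $B_V=O(n^{1+1/d})$ and $B_E/k=O(n^{2/d}/a)$. Conversely, $k\lambda_2(\mu)=O(an^{-2/d})$, and the lexicographic order has $\nu_r\le q^{d-1}$.

\emph{Grid with a hub.} Routing all pairs through the hub gives a lower bound of order $\min\{a,n^{-2}\}$. Routing pairs of grid vertices inside the grid, and the other pairs directly, gives one of order $\min\{a/n,n^{-3/2}\}$. The larger of the two has the order shown in the table. For the upper bound, a vertex of degree three gives $k\lambda_2(\mu)=O(a)$, and \eqref{width} gives $\sigma(H)=O(n^{-3/2})$. Next number the grid lexicographically, put the hub last, and take $x_v=v$. Give the hub the interval $[1,n]$ and every other agent a point. Then $\E(x,K)=O(n+an^2)$, so $\chi=O(n^{-2}+a/n)$.

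In this last example the order of the rate grows with the gain up to $a=n^{-2}$, stays level up to $a=n^{-1}$, grows again up to $a=n^{-1/2}$, and then saturates. So $\chi$ cannot be replaced by $\min\{k\lambda_2(\mu),\sigma(H)\}$ in Theorem~\ref{thm}.

\emph{Spanning trees.} Let $H$ be a tree, as in~\cite{RS}, and let $a\ge1$. Since $\nu_r\ge1$, inequality \eqref{res} gives $\sigma(H)\ge n^{-2}$. For an upper bound, list a centroid first. Follow it by the components left by its removal, one after another, each ordered recursively in the same way. The pieces of this recursion that a given cut splits are nested, so there are at most $\log_2n$ of them. Their centroids cover all edges across the cut. By \eqref{width},
\[
n^{-2}\le\sigma(H)\le12\,n^{-2}\log_2n .
\]

The path and the star attain the lower order. The complete binary tree with $n=2^h-1$ vertices attains the upper order. To see this, note that the size of a vertex set is determined by whether it contains the root and by the signed sizes of the subtrees below its boundary edges. There are fewer than $2h$ signed sizes. Sets with at most $b=\lfloor h/50\rfloor$ boundary edges therefore have at most
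\[
2\binom{2h+b}{b}\le2(101e)^{h/50}=O(\sqrt n)
\]
different sizes. For every other size $r$, each set has more than $h/50$ boundary edges. Degrees are at most three, so $\nu_r\ge h/250$. Hence $\sum_r1/\nu_r=O(n/\log n)$ for every ordering. By \eqref{res} and Corollary~\ref{high}, $T\rho^*\asymp n^{-2}\log n$.

\section{Concluding Remarks}\label{conc}

For $n\ge3$ agents with undirected links, lower bounds on the accumulated weights guarantee a consensus rate of order $\chi(k\mu)/T$, and no rate of larger order. With a common bound on the edges of a connected graph, the rate has reached the order of its saturation level by $k=1/\mu_0$. That level is determined by matchings across cuts. For a persistent spanning tree, the shape of the tree changes it by at most a logarithmic factor. We have not tried to optimize the absolute constants.

The estimate \eqref{decay} remains valid when more is known about the weights, but it need not then be optimal. The slow schedules may use links outside the persistent graph, and at a fixed gain they may use large weights. A bound such as \eqref{old}, which also uses an upper excitation constant, can therefore be better for some graphs at moderate gain. Note~\ref{upper} shows that, for a common lower bound $\mu_0$, an upper bound of at least $2\mu_0$ does not help in order as $k\to\infty$. We leave open the sharp order when some links are forbidden, and the sharp order at finite gain under upper bounds.

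\end{document}
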